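# THE LIMITS OF mLPR-BASED RANKING UNDER THE "OR" HIERARCHY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a tree of classes, sorting the multivariate local precision rates (mLPRs) maximizes the conditional expected area under the hit curve (ceAUHC). The HierRank algorithm of Ye et al. solves the corresponding problem for arbitrary node values. Ye et al. also consider directed acyclic graphs under the "OR" constraint, where a class must follow at least one of its parents, and they solve this case by enumerating spanning forests. We determine how far this can be improved. HierRank on a single shortest-path forest attains half of the optimal ceAUHC. Unless P = NP, no polynomial-time algorithm guarantees a larger constant fraction on hierarchies of unrestricted depth, even when it is given the true model and the exact mLPRs. Indeed, it is NP-hard to exceed the chance line by any fixed margin at any cutoff, even when an almost perfect ranking exists. In contrast, given sufficiently many draws from the joint posterior, a simple algorithm attains in expectation a fraction arbitrarily close to 3/4, or better. Finally, under the minimum-weight clique hypothesis, no exact algorithm improves on the enumeration by a fixed power.

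***Keywords*** multi-label classification, OR constraint, hit curve, mLPR, approximation threshold

## 1 Introduction

Hierarchical multi-label classification (HMC) assigns several labels to each individual when the classes form a tree or a directed acyclic graph (DAG). Two-stage methods first train one classifier per class and then combine the scores into decisions that respect the hierarchy. A convenient output of the second stage is a ranking of all individual–class pairs, since every cutoff then yields a decision.

Several such rankings have been proposed. Bi and Kwok (2011) sought the consistent set of a given size with the largest total score. Jiang et al. (2014) made scores comparable across classes through local precision rates. Ye et al. (2022) introduced the objective ceAUHC and showed that it depends on the data only through the posterior marginals, which they call mLPRs. On forests, their algorithm HierRank maximizes this objective for any node values. The same optimization problem appears in scheduling (Horn, 1972).

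On a DAG, a class may be required to follow all of its parents ("AND") or at least one ("OR"). Under AND, exact mLPRs decrease along edges, so sorting suffices. Under OR, Ye et al. (Appendix C.3) keep one parent for each node in every possible way and run HierRank on each resulting forest. This leaves two questions. How much of the optimum can be reached without the enumeration? Does it help to know the mLPRs exactly?

The closest earlier results come from scheduling. Exact optimization under OR constraints is strongly NP-hard (Johannes, 2005), even for bipartite graphs with binary values (Happach and Schulz, 2020). Hardness of approximation is known for related minimization problems, including min sum set cover (Feige et al., 2004) and directed Steiner tree (Halperin and Krauthgamer, 2003). Such ratios do not transfer to the area *under* the hit curve, because two rankings can have very different losses while both have nearly full area. These results also do not restrict the node values to be posterior probabilities. We know of no earlier approximation threshold for ceAUHC under OR.

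In this article we show that the threshold is exactly 1/2, unless P = NP. The algorithmic half is elementary. The main result is the lower bound, which controls the entire hit curve and holds for exact mLPRs. For $M$ pooled samples, it also determines the thresholds for the top $\kappa$ fraction of the ranking, up to an additive $1/M$. We then show that posterior draws overcome the barrier. Thus the mLPRs determine the optimal ranking, yet replacing the posterior by its mLPRs makes good rankings harder to find. Montanari (2015) found a related cost of sufficient statistics in parameter estimation.

Section 2 gives the notation and the model. Section 3 establishes the threshold, Section 4 treats posterior draws, and Section 5 treats exact optimization. Section 6 concludes. Two longer proofs are in Appendix A.

## 2 Notation and Model

### 2.1 Notation

The hierarchy $\mathcal G$ is a DAG on $K$ classes. A *root* is a class without parents. With $M$ samples we rank the $n=MK$ nodes of $M$ disjoint copies of $\mathcal G$. The rank of node $i$ is $\pi_i\in\{1,\dots,n\}$.

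A set of nodes is *closed* if each of its non-root members has a parent in the set. A ranking is *consistent* if all of its prefixes are closed. This is the OR constraint.

Each node has a value $s_i\in[0,1]$, and $\|s\|=\sum_i s_i>0$. The normalized hit curve is

$$H_\pi(L)=\frac1{\|s\|}\sum_{i:\,\pi_i\le L}s_i .$$

A uniformly random permutation has expected curve $L/n$, which we call the *chance line*. The areas under and above the unnormalized curve are

$$A(\pi)=\sum_i (n+1-\pi_i)s_i=\|s\|\sum_{L=1}^nH_\pi(L),\qquad B(\pi)=\sum_i\pi_is_i=(n+1)\|s\|-A(\pi).$$

For $\kappa\in(0,1]$, put $L_\kappa=\lceil\kappa n\rceil$. The truncated area is $A_\kappa(\pi)=\|s\|\sum_{L\le L_\kappa}H_\pi(L)$. Unless stated otherwise, "optimal" means optimal among consistent rankings.

### 2.2 Model

We use the model of Ye et al. with the hierarchy read in the OR sense. Samples are independent and identically distributed. Each has binary labels $Y_k$ and classifier scores $S_k$.

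**Assumption 1** *The labels form a Bayesian network on $\mathcal G$, in which a non-root class is negative whenever all of its parents are negative. Given the labels, the scores are independent, and the law of $S_k$ depends only on $Y_k$.*

The positive nodes therefore form a closed set. Write $mLPR_i=\mathbb P(Y_i=1\mid S_1,\dots,S_n)$. When $s_i=mLPR_i$ for all $i$, the area $A(\pi)$ is the ceAUHC.

## 3 Problem Formulation and The Approximation Threshold

### 3.1 Motivation

We want to maximize $A(\pi)$ over consistent rankings. Let $A^*$ and $B^*$ be the areas obtained by sorting $s$ in decreasing order, with no constraint. Each pair of nodes contributes the value of its earlier member to $A$, so

$$A^*-A(\pi)=B(\pi)-B^*=\sum_{i,j:\ s_i>s_j}(s_i-s_j)\,\mathbb I\{\pi_j<\pi_i\}. \tag{3.1}$$

Under OR, this difference can be substantial even for exact mLPRs. Take two paths of $\ell$ nodes whose last nodes are the parents of the first node of a third path, which has $p$ nodes. The two roots are independent fair coins, and labels are copied along each path. The third path is positive when exactly one of the first two is.

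Suppose that a perfect classifier reports the third path positive, and that the other classifiers are uninformative. The mLPRs are $1/2$ on the first two paths and $1$ on the third. Every consistent ranking loses at least $\ell p/2$ in (3.1), while $A^*\sim p^2/2+2p\ell+\ell^2$. With $p\sim\sqrt2\,\ell$ and $\ell\to\infty$, this gives

$$\max_{\pi\text{ consistent}}A(\pi)\le\Big(\frac{2+\sqrt2}{4}+o(1)\Big)A^*. \tag{3.2}$$

So sorting no longer solves the problem, even at the population level.

### 3.2 HierRank on A Shortest-Path Forest

Let $d_i$ be the number of nodes on a shortest path from a root to $i$. Form a forest by keeping, for each non-root $i$, one parent $j$ with $d_j=d_i-1$. Every topological ordering of this forest is consistent.

We use two facts about HierRank (Ye et al., Theorem 5 and Algorithms 1–2). First, it maximizes $A$ over the topological orderings of a forest, in polynomial time. Second, it turns each tree into a chain, and then repeatedly outputs an initial segment of largest mean among the remaining chains.

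**Proposition 2** *Let $\pi$ be the output of HierRank on a shortest-path forest. Then $A(\pi)$ is at least half of the optimum, and $H_\pi(L)\ge L/n-1/M$ for every $L$. In particular, $H_\pi(L_\kappa)$ and $A_\kappa(\pi)$ are at least the fractions $\kappa-1/M$ and $\kappa/2-1/M$ of their respective optima.*

**Proof** A consistent ranking gives node $i$ a rank of at least $d_i$. Hence the optimum is at most $\sum_i s_i(n+1-d_i)$.

Take a depth-first preorder $\pi'$ of the forest, and let $\pi''$ be the preorder with all lists of siblings and roots reversed. Averaging over such searches is a standard device in search games; see Alpern and Lidbetter (2013). A node incomparable with $i$ in the forest precedes $i$ in exactly one of the two orders. Thus $\pi_i'+\pi_i''\le 2d_i+(n-d_i)$, and

$$2A(\pi)\ge A(\pi')+A(\pi'')\ge\sum_i s_i(n+2-d_i).$$

For the second claim, note that every remaining chain is itself a candidate segment. The chosen segment therefore has mean at least that of all remaining nodes, so the mean of the remaining nodes never increases. Consequently $H_\pi(L')\ge L'/n$ whenever $L'=0$ or a segment ends at $L'$. Segments have at most $K$ nodes, which gives $H_\pi(L)\ge(L-K)/n$. The last assertion follows by summing and using $H\le1$ for the optimum. ■

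### 3.3 The Lower Bound

Proposition 2 chooses the forest without looking at the data. The next theorem shows that its constants are nevertheless the best possible.

**Theorem 3** *Fix $\varepsilon\in(0,1)$ and $M\ge1$. From a 3-SAT formula $\varphi$ one can construct in polynomial time a hierarchy with $K\ge1/\varepsilon$ classes, a model satisfying Assumption 1, observed scores for $M$ samples, and a vector $s$. The number of parents per class is bounded in terms of $\varepsilon$, and the following hold.*

*(a) If $\varphi$ is satisfiable, then $s_i=mLPR_i$ for every $i$, and some consistent ranking has $H_\pi(L)\ge1-\varepsilon$ for all $L\ge\varepsilon n$.*

*(b) If $\varphi$ is unsatisfiable, then every consistent ranking has $H_\pi(L)\le L/n+\varepsilon$ for all $L$.*

**Corollary 4** *Fix $M\ge1$, $\kappa\in(0,1]$, $\zeta>0$ and $C\ge1$. Consider a polynomial-time algorithm that receives the hierarchy, the model, the scores and the exact mLPRs, and returns a consistent ranking. Unless P = NP, it cannot guarantee any one of the following:*

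*(i) $A(\pi)$ is at least $1/2+\zeta$ times its optimum;*

*(ii) $A_\kappa(\pi)$ is at least $\kappa/2+\zeta$ times its optimum;*

*(iii) $H_\pi(L_\kappa)$ is at least $\kappa+\zeta$ times its optimum;*

*(iv) $B(\pi)$ is at most $C$ times its optimum.*

*Unless RP = NP, the same holds for randomized algorithms and guarantees in expectation.*

**Proof** Call a ranking *flat* if it satisfies the inequalities in (b). Since $n\ge1/\varepsilon$, summation gives the following bounds for $\varepsilon\le\kappa$.

| | $H_\pi(L_\kappa)$ | $A_\kappa/(n\lVert s\rVert)$ | $B/(n\lVert s\rVert)$ |
|---|---|---|---|
| Ranking in (a) | $\ge1-\varepsilon$ | $\ge\kappa-O(\varepsilon)$ | $O(\varepsilon)$ |
| Flat ranking | $\le\kappa+O(\varepsilon)$ | $\le\kappa^2/2+O(\varepsilon)$ | $\ge1/2-O(\varepsilon)$ |

For small enough $\varepsilon$, each of (i)–(iv) forces a non-flat output when $\varphi$ is satisfiable. Run the algorithm for its polynomial time bound, and accept exactly when it returns a consistent ranking that is not flat. By (b), an unsatisfiable formula is never accepted, whatever the algorithm does on that input. This decides 3-SAT.

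If the guarantee holds in expectation, Markov's inequality gives a constant acceptance probability in the satisfiable case. ■

### 3.4 The Hard Hierarchy

We start from a gap problem for covering hypergraphs. Gaps of this kind are due to Dinur et al. (2005) and, for rainbow colourings, to Guruswami and Lee (2018). We need in addition a locally checkable family of covers with known marginals. The proof is in Appendix A.1.

**Lemma 5** *Fix an integer $r\ge2$ and $\delta\in(0,1)$. There are constants $\gamma>0$ and $\Delta$, and a polynomial-time reduction from 3-SAT with the following output. It produces a hypergraph $(V,E)$ with $|V|\ge r$, whose edges are nonempty, may repeat, and have size at most $\Delta$. For each $e\in E$ it also produces a family $\mathcal T_e$ of nonempty subsets of $e$. Let*

$$\mathcal C=\{X\subseteq V:\ X\cap e\in\mathcal T_e\text{ for all }e\in E\}.$$

*(a) If the formula is satisfiable, then $\mathcal C\ne\emptyset$, and every vertex belongs to exactly a $1/r$ fraction of the members of $\mathcal C$.*

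*(b) Otherwise, every set of at least $\delta|V|$ vertices contains at least $\gamma|E|$ edges.*

In case (b), omitting a $\delta$ fraction of the vertices leaves a small but fixed fraction of the edges uncovered. We place many copies in series so that these losses accumulate, and we give every stage the same number of path nodes. Recursive composition was used for Steiner problems by Halperin and Krauthgamer (2003). Here its purpose is to tie the score of a closed set to its share of the *whole* hierarchy.

**Proof of Theorem 3** Put $k=\lceil6/\varepsilon\rceil$. Apply Lemma 5 with $r=k^2$ and $\delta=1/k$. Write $N=|V|$, $m=|E|$ and $h=\lceil k/\gamma\rceil$.

*The hierarchy.* There are three kinds of nodes.

- **Gates.** There is a gate $g_\alpha$ for each word $\alpha\in E^\ell$ with $0\le\ell\le h$. The gate of the empty word is the root.
- **Path nodes.** For $\ell<h$, $\alpha\in E^\ell$ and $x\in V$, a path $P_{\alpha,x}$ of $km^{h-\ell}$ nodes hangs from $g_\alpha$. The parents of $g_{\alpha e}$ are the last nodes of the paths $P_{\alpha,x}$ with $x\in e$.
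- **Targets.** Each gate $g_\alpha$ with $\alpha\in E^h$ has $hN$ leaf children, called targets.

There are $T=hNm^h$ targets. Each stage $\ell<h$ has $kT/h$ path nodes, for a total of $kT$. The number of gates is at most $(h+1)m^h\le2T/N\le T/k$. Since $h$ is a constant, the construction has polynomial size.

In every sample, set $s_i=1$ on gates and targets, and $s_i=1/k^2$ on path nodes. Then

$$kT\le K\le(1+2/k)\,kT,\qquad \sum_{i\text{ not a target}}s_i\le 2T/k\quad\text{in each sample}. \tag{3.3}$$

*The model.* The root is positive. Given that $g_\alpha$ is positive, the first nodes of its paths are independent fair coins; otherwise they are negative. All other path nodes and all targets copy their parent. The gate $g_{\alpha e}$ is positive exactly when

$$\{x\in e:\text{ the last node of }P_{\alpha,x}\text{ is positive}\}\in\mathcal T_e.$$

Members of $\mathcal T_e$ are nonempty, so a positive non-root gate has a positive parent. The classifiers at the gates are perfect, and all others are uninformative. Thus Assumption 1 holds. The observed scores report every gate as positive.

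*Part (a).* The label configurations in which all gates are positive correspond to choosing, for each $\alpha$ of length less than $h$, a member of $\mathcal C$ as the set of positive paths. Such configurations exist and have equal prior probability. Under the posterior, these choices are therefore independent and uniform on $\mathcal C$. By Lemma 5(a), each path node has mLPR $1/k^2$. Gates and targets have mLPR $1$. Hence $s$ is the exact mLPR vector.

The members of $\mathcal C$ have average size $N/k^2$, so some $X\in\mathcal C$ has $|X|\le N/k^2$. This set meets every edge. The gates, the targets and the paths $P_{\alpha,x}$ with $x\in X$ therefore form a closed set. Its size is at most $T+2T/k\le2K/k\le\varepsilon K$. By (3.3), it carries at least a $1-2/k$ fraction of the total value. List these sets first for all samples, and then the remaining nodes, using a topological order within each part. This ranking proves (a).

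*Part (b).* Let $W$ be a closed set in one sample. Let $a_\ell$ be the fraction of words $\alpha\in E^\ell$ with $g_\alpha\in W$. For $\ell<h$, call $\alpha$ *full* if $g_\alpha\in W$ and more than $(1-\delta)N$ of its paths lie entirely in $W$. Let $b_\ell\le a_\ell$ be the fraction of full words.

If $g_{\alpha e}\in W$, then $W$ contains $g_\alpha$ and an entire path $P_{\alpha,x}$ with $x\in e$. Suppose that $g_\alpha\in W$ but $\alpha$ is not full. At least $\delta N$ of its paths are incomplete. By Lemma 5(b), at least $\gamma m$ of the gates $g_{\alpha e}$ lie outside $W$. Therefore

$$a_{\ell+1}\le a_\ell-\gamma(a_\ell-b_\ell).$$

It follows that $a_\ell$ is nonincreasing and that $\sum_{\ell<h}(a_\ell-b_\ell)\le1/\gamma$. Writing $\bar b=h^{-1}\sum_{\ell<h}b_\ell$, we obtain

$$a_h\le\bar b+\frac1{\gamma h}\le\bar b+\frac1k .$$

Counting the complete paths below full words gives $|W|\ge(1-\delta)\bar b\,kT$. Together with (3.3), this yields

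$$\bar b\le\frac{|W|}{kT}+\frac1k\le\frac{|W|}K+\frac3k .$$

The set $W$ contains at most $a_hT$ targets, and the total value of the sample is at least $T$. The fraction of that value carried by $W$ is thus at most

$$a_h+\frac2k\le\frac{|W|}K+\frac6k\le\frac{|W|}K+\varepsilon .$$

A prefix of a consistent ranking meets each sample in a closed set. Averaging the last inequality over the $M$ samples proves (b). ■

## 4 Ranking Algorithm based on Posterior Draws

In the hard instances, the mLPRs average over many good closed sets and identify none of them. A draw from the joint posterior reveals such a set. This suggests the following algorithm.

**Algorithm 1** Ranking by first appearance.

**Input:** $\mathcal G$, and $t$ independent draws of $(Y_1,\dots,Y_n)$ from the posterior.

1. Start with an empty list.
2. For each draw in turn, append its positive nodes that are not yet listed, in topological order.
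3. Append all remaining nodes in topological order.

**Output:** the resulting ranking $\pi$.

**Theorem 6** *Suppose that the posterior is supported on closed sets, and let $s_i=mLPR_i$. Algorithm 1 returns a consistent ranking with*

$$\mathbb E\,A(\pi)\ge\frac34A^*-\frac{n^2}{2t},\qquad \mathbb E\,B(\pi)\le\frac53B^*+\frac{n^2}{2t}.$$

The proof follows the pairwise analysis of the move-to-front rule, for which Chung et al. (1988) used Hilbert's inequality. Here two nodes can appear in the same draw, which leads to a different kernel.

**Proof** A non-root node listed in step 2 has a positive parent in the same draw, and that parent is listed earlier. A node listed in step 3 follows all of its parents. So $\pi$ is consistent.

Let $s_i>s_j$, and extend the draws to an infinite sequence. If $j$ precedes $i$, then either the first $t$ draws all miss $i$, or the first draw containing $i$ or $j$ contains $j$. The latter event has probability $s_j/\mathbb P(Y_i=1\text{ or }Y_j=1\mid S)\le s_j/s_i$. Also $s_i(1-s_i)^t\le1/t$. By (3.1),

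$$\mathbb E[A^*-A(\pi)]=\mathbb E[B(\pi)-B^*]\le R+\frac{n^2}{2t},\qquad R=\sum_{s_i>s_j}s_j\Big(1-\frac{s_j}{s_i}\Big).$$

Each term of $R$ is at most $s_i/4$, and $A^*\ge\sum_{i<j}\max(s_i,s_j)$. Hence $R\le A^*/4$.

For the second bound, discard the nodes of value zero, which contribute nothing to $R$. The function $\psi(u)=e^{-3|u|/2}-\frac13e^{-|u|/2}$ has Fourier transform

$$\frac3{9/4+\omega^2}-\frac{1/3}{1/4+\omega^2}=\frac{(8/3)\,\omega^2}{(9/4+\omega^2)(1/4+\omega^2)}\ge0 .$$

Thus $\sum_{i,j}\sqrt{s_is_j}\,\psi(\log s_i-\log s_j)\ge0$, which says that

$$\sum_{i,j}\frac{\min(s_i,s_j)^2}{\max(s_i,s_j)}\ge\frac13\sum_{i,j}\min(s_i,s_j).$$

Since $B^*\ge\frac12\sum_{i,j}\min(s_i,s_j)$, we conclude that

$$R=\frac12\sum_{i,j}\Big[\min(s_i,s_j)-\frac{\min(s_i,s_j)^2}{\max(s_i,s_j)}\Big]\le\frac13\sum_{i,j}\min(s_i,s_j)\le\frac23B^* .\qquad ■$$

Both $A^*$ and $B^*$ are at least $\|s\|$, the expected number of positive nodes. Hence $t\ge n^2/(\varepsilon\|s\|)$ draws give the ratios $3/4-\varepsilon$ and $5/3+\varepsilon$, even against the unconstrained optimum. This number is polynomial whenever $\|s\|\ge1$, as it is in Theorem 3. Theorem 6 assumes that the draws are supplied. It does not assert that sampling is easy.

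## 5 The Cost of Exact Ranking

Let $\mathcal Q$ be the set of classes with several parents. For one sample, the enumeration of Ye et al. examines $\Pi=\prod_{v\in\mathcal Q}|pa(v)|$ forests. We show that this number is essentially necessary, conditionally on a standard hypothesis.

The *minimum-weight clique hypothesis* (see Lincoln et al., 2018) is the following. There is a constant $c$ such that, for every fixed $q\ge3$, finding a minimum-weight $q$-clique in a $d$-vertex graph with integer edge weights in $[1,d^{cq}]$ requires time $d^{q-o(1)}$.

**Theorem 7** *Maximizing $A$ over consistent rankings is W[1]-hard with parameter $|\mathcal Q|$. Under the minimum-weight clique hypothesis, there is no $\varepsilon>0$ for which it can be solved in time $\Pi^{1-\varepsilon}$ times a fixed polynomial in the size of $(\mathcal G,s)$. Both statements hold for $M=1$ and for exact mLPRs under Assumption 1.*

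The proof is in Appendix A.2.

## 6 Conclusions

Under the OR constraint, one run of HierRank on a shortest-path forest has the best constant worst-case ratio for ceAUHC that any polynomial-time method can have, unless P = NP. Better estimates of the mLPRs cannot raise this ratio, since the lower bound holds for their exact values. Posterior draws can raise it.

Two questions remain open. First, the hierarchies of Theorem 3 have polynomial depth, and we have not determined the threshold at a fixed depth. Second, for exact mLPRs, the worst-case ratio between the best consistent ranking and the sorted one lies between $3/4$ and $(2+\sqrt2)/4$, by Theorem 6 and (3.2). We do not know its exact value.

## Appendices

## A Proofs of Theorems

### A.1 Proof of Lemma 5

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998; see Feige, 1998, for the biregular form).

> For every $\eta>0$ there are finite sets $\Sigma,\Sigma'$ and a polynomial-time reduction from 3-SAT to a biregular bipartite graph with sides $U,Z$ and a map $p_{uz}:\Sigma\to\Sigma'$ on each edge. A labelling $\sigma$ satisfies the edge $uz$ if $p_{uz}(\sigma(u))=\sigma(z)$. If the formula is satisfiable, some labelling satisfies every edge. Otherwise, no labelling satisfies more than an $\eta$ fraction of the edges.

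**Proof** Put $t=r\log(2/\delta)$, and choose $\eta<\delta^2/(8t^2)$. A *triple* $(z,u,u')$ consists of $z\in Z$ and an ordered pair of its neighbours, possibly equal. Labels $a,a'\in\Sigma$ *agree* on this triple if $p_{uz}(a)=p_{u'z}(a')$.

*Construction.* Let $\Omega$ be the set of functions $\Sigma\to\mathbb Z_r$, and let $V=U\times\Omega$. For nonempty $F\subseteq\Omega$, define the list

$$\Lambda(F)=\big\{a\in\Sigma:\ \{f(a):f\in F\}\ne\mathbb Z_r\big\}.$$

Each label in the list excludes one value, so

$$|F|/|\Omega|\le(1-1/r)^{|\Lambda(F)|}. \tag{A.1}$$

Consider a triple and nonempty sets $F,F'\subseteq\Omega$ such that no pair in $\Lambda(F)\times\Lambda(F')$ agrees on the triple. For each such choice, create the edge

$$(\{u\}\times F)\cup(\{u'\}\times F').$$

Edges have size at most $\Delta=2|\Omega|$, and each triple creates at most $4^{|\Omega|}$ edges. Since $\Lambda(\Omega)=\emptyset$, the choice $F=F'=\Omega$ always qualifies. Call it the *main edge* of the triple.

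Write $D(u,a,c)=\{(u,f):f(a)=c\}$. This set determines $a$ and $c$. For a main edge $e$, let $\mathcal T_e$ consist of the subsets whose parts over $u$ and $u'$ are $D(u,a,c)$ and $D(u',a',c)$, for some $c\in\mathbb Z_r$ and some agreeing $a,a'$. For every other edge, let $\mathcal T_e$ consist of all nonempty subsets.

*Part (a).* A set passes the tests of all main edges exactly when it has the form

$$X=\bigcup_{u\in U}D(u,\sigma(u),c(u)),$$

where, on every triple, $\sigma(u)$ and $\sigma(u')$ agree and $c(u)=c(u')$.

Such a set also meets every other edge. Indeed, agreement implies that $\sigma(u)\notin\Lambda(F)$ or $\sigma(u')\notin\Lambda(F')$. In the first case some $f\in F$ has $f(\sigma(u))=c(u)$, and the second case is symmetric. So these sets are exactly the members of $\mathcal C$.

A satisfying labelling with $c\equiv0$ shows that $\mathcal C\neq\emptyset$. Adding a common constant to all $c(u)$ partitions $\mathcal C$ into orbits of size $r$. Each vertex $(u,f)$ lies in exactly one member of each orbit. This proves (a).

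*Part (b).* Let $W\subseteq V$ have density at least $\delta$. Put $F_u=\{f:(u,f)\in W\}$, and let $U'$ be the set of $u$ with $|F_u|\ge\delta|\Omega|/2$. Then $|U'|\ge\delta|U|/2$. By (A.1), $|\Lambda(F_u)|\le t$ for all $u\in U'$. By biregularity and the Cauchy–Schwarz inequality, at least a $\delta^2/4$ fraction of all triples have $u,u'\in U'$.

Let $\beta$ be the fraction of all triples for which $u,u'\in U'$ and $\Lambda(F_u)\times\Lambda(F_{u'})$ contains an agreeing pair. Label each $u\in U'$ that has a nonempty list by an independent uniform element of its list. Label the rest of $U$ arbitrarily. In expectation, the labels agree on at least a $\beta/t^2$ fraction of the triples.

Now label each $z$ by projecting the label of a uniformly chosen neighbour. The expected fraction of satisfied edges equals the expected fraction of agreeing triples. Hence $\beta/t^2\le\eta$, and so $\beta<\delta^2/8$.

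At least a $\delta^2/8$ fraction of the triples therefore create an edge with $F=F_u$ and $F'=F_{u'}$. These edges lie inside $W$. This proves (b) with $\gamma=\delta^2/(8\cdot4^{|\Omega|})$. ■

### A.2 Proof of Theorem 7

**Proof** Take disjoint sets $V_1,\dots,V_q$ of size $d\ge2$, with nonnegative integer costs $c(x,x')$ on pairs from different sets. We reduce from the problem of choosing $x_i\in V_i$ to minimize $\sum_{i<j}c(x_i,x_j)$. This includes Clique and minimum-weight clique: copy the vertex set $q$ times, and give prohibitive cost to non-edges and repeated vertices.

*The hierarchy.* Number the cross pairs $\{x,x'\}$ and the singletons $\{x\}$ by $t=1,\dots,J$. Each vertex $x$ has a path $(x,1)\to\dots\to(x,J)$. For each $i$, add a node $v_i$ whose parents are the nodes $(x,J)$ with $x\in V_i$. Then $|\mathcal Q|=q$, $\Pi=d^q$ and $K=O(q^3d^3)$.

Increasing affine changes of the values preserve the optimal rankings. We may therefore first minimize $B$ with the weights

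$$w(x,t)=\Theta(J-t)+z(x,t),\qquad w(v_i)=\Gamma(q+1-i).$$

If $t$ is the pair $\{x,x'\}$, put $z(x,t)=z(x',t)=c(x,x')$. If $t$ is the singleton $\{x\}$, put $z(x,t)=\xi_x\ge0$, specified below. All other $z(x,t)$ are zero. Choose $\Theta>\max z$, and then $\Gamma>K\sum_{x,t}w(x,t)$.

*The form of an optimal ranking.* The $j$-th of the nodes $v_i$ to appear has rank at least $j(J+1)$. The integer $\sum_i(q+1-i)\pi_{v_i}$ is therefore smallest exactly when $\pi_{v_i}=i(J+1)$ for all $i$. By the choice of $\Gamma$, an optimal ranking begins with

$$\text{the path of }x_1,\ v_1,\ \dots,\ \text{the path of }x_q,\ v_q$$

for some $x_i\in V_i$. Weights strictly decrease along each path, so the remaining nodes are simply sorted.

For a chosen $x\in V_i$, the node $(x,t)$ has rank $\rho_{x,t}=(i-1)(J+1)+t$. The unchosen nodes with index $t$ occupy consecutive ranks starting at

$$\tau_t=q(J+1)+(t-1)q(d-1)+1>\rho_{x,t}.$$

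The contributions of $\Theta$ and $\Gamma$ to $B$ do not depend on the choice of the $x_i$.

*The remaining cost.* Let $y_x$ indicate that $x$ is chosen. A pair $t=\{x,x'\}$ contributes

$$c(x,x')\big[y_x\rho_{x,t}+(1-y_x)\tau_t+y_{x'}\rho_{x',t}+(1-y_{x'})\tau_t+(1-y_x)(1-y_{x'})\big].$$

The sum of these terms over all pairs is

$$\text{constant}+\sum_{\{x,x'\}}c(x,x')\,y_xy_{x'}-\sum_x\lambda_xy_x,\qquad \lambda_x=\sum_{t=\{x,x'\}}c(x,x')(\tau_t+1-\rho_{x,t}).$$

A singleton $t=\{x\}$ contributes a constant minus $\xi_x(\tau_t-\rho_{x,t})y_x$. Set $\xi_x=(\lambda-\lambda_x)/(\tau_t-\rho_{x,t})$, where $\lambda=\max_x\lambda_x$. The linear terms then add up to $-\lambda\sum_xy_x=-\lambda q$. Thus $B$ equals a constant plus $\sum_{i<j}c(x_i,x_j)$, and an optimal ranking reveals an optimal choice.

*Realization as mLPRs.* Rescale the weights affinely to values $s\in[1/2,3/4]$. Let the paths be independent Markov chains with these decreasing marginals, in which a negative node has a negative child. Some parent of $v_i$ is then positive with probability $\theta_i\ge3/4$. On that event let $v_i$ be positive with probability $s_{v_i}/\theta_i$, and otherwise let it be negative. With uninformative classifiers, Assumption 1 holds and $s$ is the mLPR vector.

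The reduction takes polynomial time and has $|\mathcal Q|=q$, which proves W[1]-hardness. For fixed $q$ and polynomially bounded costs, $(\mathcal G,s)$ has size $O(d^3\log d)$. An algorithm with running time $\Pi^{1-\varepsilon}$ times the $b$-th power of this size would find a minimum-weight $q$-clique in time $d^{(1-\varepsilon)q+3b+o(1)}$, after enlarging the constant $b$ to cover the reduction. For $q>(3b+1)/\varepsilon$, this contradicts the hypothesis. ■
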